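\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PG}{\mathbb{P}_G}
\newcommand{\EG}{\mathbb{E}_G}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[$N$-vector models on random regular graphs]{Non-uniform Berry--Esseen bounds for the classical $N$-vector models on random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60F05; Secondary 82B20, 05C80}
\keywords{Classical $N$-vector model, Random regular graph, Non-uniform bound, Moderate deviation, Bethe free energy}

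\begin{abstract}
We study the classical $N$-vector model without external field on a uniformly random $d$-regular graph with $n$ vertices, for fixed $N\ge2$ and $d\ge3$. Let $\beta_c$ solve $(d-1)I_{N/2}(\beta_c)=I_{N/2-1}(\beta_c)$. For every fixed $\beta>\beta_c$, with probability tending to one over the graph, the squared length of the total spin, centred at its Gibbs mean, satisfies a Berry--Esseen bound of order $n^{-1/2}e^{-cz^2}$ and a Cram\'er-type moderate deviation theorem. This carries a theorem of Th\`anh and Tu from the complete graph to random regular graphs, throughout the ordered phase. The main step is to show that the Bethe variational problem then has a unique solution up to rotations, and that this solution is non-degenerate. We also obtain Gaussian and quartic limit laws for the total spin when $\beta<\beta_c$ and $\beta=\beta_c$, and we determine the free energy at every temperature up to an error bounded in probability.
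\end{abstract}

\maketitle

\section{Introduction and the main result}

The classical $N$-vector model is the basic model of a ferromagnet with a continuous symmetry. It includes the $XY$ model ($N=2$) and the Heisenberg model ($N=3$). Let $N\ge2$ and $\beta>0$, and let $\mu$ be the uniform probability measure on the unit sphere $\Sp\subset\R^N$. For a graph $G$ on $\{1,\dots,n\}$, the Gibbs measure on $\Sp^n$ is
\begin{equation}\label{gibbs}
\mathrm d\PG=\frac1{Z_G}\prod_{ij\in E(G)}K(\sigma_i,\sigma_j)\dx\mu^{\otimes n},\qquad
K(\sigma,\tau)=\frac{e^{\beta\sigma\cdot\tau}}{\int e^{\beta\sigma\cdot\tau'}\dx\mu(\tau')}.
\end{equation}
The direction of the total spin $S_n=\sum_i\sigma_i$ is uniform, so its law is determined by that of $|S_n|^2$.

On the complete graph, Kirkpatrick and Meckes \cite{KM} and Kirkpatrick and Nawaz \cite{KN} used Stein's method to prove limit theorems for $S_n$ above, at and below the critical temperature; see also \cite{GPZ} for the critical case. In the ordered phase, the Kolmogorov rate $n^{-1/2}$ is due to Shao and Zhang \cite{SZ} for $N=3$ and to Th\`anh and Tu \cite{TT19} for all $N$. Our starting point is the following non-uniform version.

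\begin{theorem}[Th\`anh and Tu {\cite[Theorem 3.1]{TT}}]\label{thm.TT}
Let $\beta>N$, let $G$ be the complete graph, and replace $\beta$ by $\beta/n$ in \eqref{gibbs}. There are $m_0,B>0$, depending on $N$ and $\beta$, such that for all $p\ge1$ and $z\in\R$,
\[
\left|\PG\left(\frac{\sqrt n}{B}\Big(\frac{|S_n|^2}{m_0^2n^2}-1\Big)\le z\right)-\Phi(z)\right|\le\frac{C(N,\beta,p)}{(1+|z|)^p\sqrt n},
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

The exchangeable pairs behind these results satisfy a regression condition because the field acting on each spin is essentially $\beta S_n/n$. This fails on a graph of bounded degree, and it is natural to ask whether the conclusions survive.

For Ising spins, much is known beyond the complete graph. Deb and Mukherjee \cite{DM} treated graphs of growing degree. On sparse random graphs, Dembo and Montanari \cite{DeM} found the free energy, and Giardin\`a et al. \cite{GGHP} proved quenched central limit theorems at high temperature or in a non-zero field. Critical fluctuations were studied in \cite{Can,PS}. For vector spins, Pemantle and Steif \cite{PeS} located the robust phase transition on trees, and there are non-rigorous calculations on sparse random graphs \cite{Coolen}. We know of no central limit theorem for $N\ge2$ in the ordered phase on a random graph of bounded degree. One obstacle is that the order parameter is a function on the sphere, which solves a nonlinear integral equation.

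From now on, $d\ge3$ is fixed, $dn$ is even, and $G$ is uniformly distributed over the simple $d$-regular graphs on $n$ vertices. We write $K$ also for the integral operator with kernel $K$ on $L^2(\mu)$. Its eigenvalue on spherical harmonics of degree $\ell$ is the ratio of modified Bessel functions
\[
\kappa_\ell=I_{\ell+N/2-1}(\beta)/I_{N/2-1}(\beta).
\]
We have $1=\kappa_0>\kappa_1>\dots>0$, and $\kappa_2<\kappa_1^2$ by the Tur\'an inequality. Since $\kappa_1$ increases strictly from $0$ to $1$ with $\beta$, there is a unique $\beta_c$ at which
\[
(d-1)\kappa_1=1.
\]

Write $\sigma=(\sigma^1,\dots,\sigma^N)$ and $t=\sigma^N$. A function on $\Sp$ is \emph{zonal} if it depends only on $t$, and we then regard it as a function on $[-1,1]$. Let $\cC$ be the set of continuous, positive, non-decreasing zonal functions $u$ with $\int u\dx\mu=1$. The Bethe recursion is
\[
Tu=\frac{K(u^{d-1})}{\int u^{d-1}\dx\mu}.
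\]
To a fixed point $u$ we attach a probability measure $\pi$, a Markov operator $M$, a magnetization $m$ and a susceptibility $\chi$:
\begin{equation}\label{def}
\begin{gathered}
\mathrm d\pi=\frac{u^d\dx\mu}{\int u^d\dx\mu},\qquad Mf=\frac{K(u^{d-1}f)}{K(u^{d-1})},\qquad m=\pi(t),\\
\chi=\Var_\pi(t)+\sum_{k\ge1}d(d-1)^{k-1}\Cov_\pi(t,M^kt).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm.main}
Let $N\ge2$, $d\ge3$ and $\beta>\beta_c$. Then $T$ has exactly one non-constant fixed point in $\cC$, and for this fixed point $m>0$ and $0<\chi<\infty$. Put
\[
W_n=\frac{|S_n|^2-\EG|S_n|^2}{2m\sqrt\chi\,n^{3/2}}.
\]
There are $C,c>0$, depending only on $N,d,\beta$, such that with probability tending to one the graph $G$ satisfies
\begin{equation}\label{BE}
|\PG(W_n\le z)-\Phi(z)|\le\frac{Ce^{-cz^2}}{\sqrt n}\quad\text{for all }z\in\R,
\end{equation}
and
\begin{equation}\label{Cramer}
\left|\frac{\PG(\pm W_n>z)}{1-\Phi(z)}-1\right|\le\frac{C(1+z^3)}{\sqrt n}\quad\text{for all }0\le z\le n^{1/6}.
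\end{equation}
Moreover, the sequence $n^{-1}\EG|S_n|^2-m^2n$ is tight.
\end{theorem}

These bounds are quenched: they concern the Gibbs measure of a single typical graph. The range of $\beta$ cannot be enlarged, since for $\beta\le\beta_c$ the limit law of $|S_n|^2$ is not normal (Theorem \ref{thm.high}). The constants are not claimed to be uniform in $N$, $d$ or $\beta$.

The central new ingredient is Lemma \ref{lem.spec}, which says that the only zero modes of an ordered fixed point are those created by rotations. We prove it by combining a rotation identity with two correlation inequalities. One uses Ginibre's duplicated variables \cite{Gin}. The other is of the type proved for $N\le4$ by Dunlop \cite{Dun} and by Kunz, Pfister and Vuillermot \cite{KPV}; we need it only on a tree, where it holds for every $N$. A second ingredient is a second moment bound at complex values of a coupling to $|S_n|^2$. It gives the quenched rate without any higher order expansion.

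Several tools come from earlier work. The Gaussian representation of averages over regular graphs is used in \cite{BCP}, and Laplace's method for Gaussian integrals is developed in \cite{ER}. For finite spin spaces, Galanis et al. \cite{GSV,GSVY} controlled second moments through multiplicativity of operator norms and then applied small subgraph conditioning. Our last step is a variant of Hwang's quasi-power argument \cite{Hwang}.

Below, $C$ and $c$ are positive constants that may depend on $N,d,\beta$ and may vary between occurrences. Expectation over the graph is written $\EE$, and other auxiliary expectations are written $\E$. We use $\|\cdot\|$ for the supremum norm and $\|\cdot\|_p$ for the $L^p$ norm with respect to uniform measure. Inner products are extended bilinearly to complex vectors.

Section \ref{sec.proof} states four lemmas and deduces Theorem \ref{thm.main}. Section \ref{sec.appl} treats $\beta\le\beta_c$ and the free energy. The lemmas are proved in Appendix \ref{sec.app}.

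\section{Proof of main result}\label{sec.proof}

The first two lemmas hold for every $\beta>0$.

\begin{lemma}\label{lem.spec}
Let $u\in\cC$ be a non-constant fixed point of $T$. Then $M$ is self-adjoint, positive definite and of trace class on $L^2(\pi)$. The eigenvalue $1$ is simple. The number $1/(d-1)$ is an eigenvalue, with eigenspace spanned by
\[
\psi_\alpha=\sigma^\alpha u'(t)/u(t),\qquad 1\le\alpha\le N-1.
\]
All other eigenvalues are strictly smaller than $1/(d-1)$.
\end{lemma}

For $q\in\{1,2\}$, let $\cH_q$ be the reproducing kernel Hilbert space of $K^{\otimes q}$ on $\Sp^q$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_\cH$. Thus $\langle K^{\otimes q}f,x\rangle=\int fx$. Closed balls of $\cH_q$ are compact in $C(\Sp^q)$.

\begin{lemma}\label{lem.max}
\textup{(i)} The map $T$ has no non-constant fixed point in $\cC$ if $\beta\le\beta_c$, and exactly one if $\beta>\beta_c$.

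\textup{(ii)} Let $u=1$ in the first case, and let $u$ be the non-constant fixed point in the second. Put $\Lambda=\|u\|_d/\|u\|_\cH$. Then $\Lambda>1$ for $\beta>\beta_c$, and in both cases
\[
\|x\|_d\le\Lambda^q\|x\|_\cH,\qquad x\in\cH_q,\quad q\in\{1,2\}.
\]
Equality holds exactly for multiples of $\prod_{j\le q}u(b_j\cdot\tau_j)$ with $b_j\in\Sp$.
\end{lemma}

In Sections \ref{sec.proof} and \ref{sec.appl}, $u$ is the function in Lemma \ref{lem.max}(ii). The next lemma is a saddle point estimate with a complex parameter.

\begin{lemma}\label{lem.lap}
Let $X$ be a centred Gaussian vector in a separable Banach space $(B,\|\cdot\|)$, with Cameron--Martin space $H$, and let $x_0\in H$. Let $F(x,a)$ and $J(x,a)$ be holomorphic near $(x_0,0)$ in $B_\C\times\C^k$, with $F(\cdot,0)$ real on $B$. Suppose that $x_0$ is a critical point of $F(x,0)-\frac12\langle x,x\rangle$ and that $Q=I-D_x^2F(x_0,0)$ is positive definite on $H$. For small $a$, let $x_a\in H_\C$ be the unique critical point of $F(x,a)-\frac12\langle x,x\rangle$ near $x_0$, and let $P(a)$ be the critical value. Put $\phi(x)=\min\{1,(2-\|x-x_0\|/\delta)_+\}$.

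For every sufficiently small $\delta>0$ there is $\varepsilon>0$ such that, uniformly for $|a|\le\varepsilon$,
\[
\E\left[\phi(X/\sqrt n)J(X/\sqrt n,a)e^{nF(X/\sqrt n,a)}\right]=e^{nP(a)}(\gamma(a)+o(1)),
\]
where $\gamma$ is continuous and $\gamma(0)=J(x_0,0)(\det Q)^{-1/2}$.
\end{lemma}

\begin{lemma}\label{lem.cr}
Let $W_n$ be a random variable with $|W_n|\le C_0\sqrt n$. Suppose that on the disc $|\zeta|\le c_0\sqrt n$ its moment generating function equals $e^{\zeta^2/2+\eta(\zeta)}(1+\rho(\zeta))$, where $\eta$ and $\rho$ are holomorphic and
\[
|\eta(\zeta)|\le C_0|\zeta|^3/\sqrt n,\qquad|\rho(\zeta)|\le C_0|\zeta|^2/\sqrt n.
\]
Then its law satisfies \eqref{BE} and \eqref{Cramer} for $n\ge n_0$, with $C,c,n_0$ depending only on $c_0$ and $C_0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Uniqueness of $u$ is part of Lemma \ref{lem.max}, and $m>0$ because $u$ is non-decreasing and non-constant.

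We work in the configuration model, in which $dn$ half-edges are paired uniformly at random. The resulting multigraph is simple with probability bounded away from zero, and is then uniform \cite[Chapter 9]{JLR}. Tightness and convergence in probability therefore pass to the simple graph. Steps 1 and 2 below are also used in Section \ref{sec.appl}, for $\beta\le\beta_c$.

\smallskip\noindent\emph{Step 1: a Gaussian representation.}
Put $Z=Z_G$ and $Z[h]=Z\,\EG e^{h\cdot S_n}$ for $h\in\C^N$. Let $X$ be the centred Gaussian field on $\Sp^q$ with covariance $K^{\otimes q}$. It has continuous paths and Cameron--Martin space $\cH_q$. For $h=(h_1,\dots,h_q)$, define
\[
A(x,h)=\Big(\frac ed\Big)^{d/2}\int_{\Sp^q}x(\tau)^de^{\sum_jh_j\cdot\tau_j}\dx\mu^{\otimes q},\qquad
\Psi(x,h)=\log A(x,h)-\tfrac12\langle x,x\rangle.
\]
By Wick's formula, the expectation of a product of $d$th powers of $X$ at $n$ points is a sum over all pairings of $dn$ half-edges. Hence
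\begin{equation}\label{wick}
\EE\prod_{j\le q}Z[h_j]=c_n\,\E A(X/\sqrt n,h)^n,\qquad c_n=\frac{(dn/e)^{dn/2}}{(dn-1)!!}\longrightarrow\frac1{\sqrt2}.
\end{equation}

Let $x_0$ be the positive multiple of $u^{\otimes q}$ with $\|x_0\|_\cH^2=d$. By Lemma \ref{lem.max} and $d>e$,
\[
\tfrac d2\log(e/d)+d\log\max\{1,\|x\|_d\}-\tfrac12\|x\|_\cH^2\le qd\log\Lambda=\Psi(x_0,0),
\]
with equality only on the $O(N)^q$-orbits of $\pm x_0$. By compactness, the supremum over a closed subset of $C(\Sp^q)$ avoiding these orbits is strictly smaller. The large deviation principle for Gaussian measures and Varadhan's lemma \cite{DS} show that such a set of values of $X/\sqrt n$ contributes
\begin{equation}\label{loc}
O(e^{-cn}\Lambda^{qdn})
\end{equation}
to \eqref{wick}, uniformly for small $h$. The estimate is unaffected if we insert a factor of polynomial growth or lower the exponent $n$ by a constant.

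\smallskip\noindent\emph{Step 2: the Hessian.}
The critical points of $\Psi(\cdot,h)$ solve
\begin{equation}\label{crit}
x=\frac{d\,K^{\otimes q}\big(x^{d-1}e^{\sum_jh_j\cdot\tau_j}\big)}{\int x^de^{\sum_jh_j\cdot\tau_j}},
\end{equation}
and so satisfy $\langle x,x\rangle=d$. At $(x_0,0)$ this gives $\langle x_0M^{\otimes q}f,x_0g\rangle=d\,\pi^{\otimes q}(fg)$. Direct differentiation gives
\[
D_x^2\log A(x_0,0)[x_0f,x_0f]=d(d-1)\pi^{\otimes q}(f^2)-d^2\pi^{\otimes q}(f)^2.
\]
Let $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, with orthonormal eigenfunctions $f_i$. For a multi-index $\mathbf i$, put $\lambda_{\mathbf i}=\prod_{j\le q}\lambda_{i_j}$ and $f_{\mathbf i}=\bigotimes_{j\le q}f_{i_j}$. The functions $(\lambda_{\mathbf i}/d)^{1/2}x_0f_{\mathbf i}$ form an orthonormal basis of $\cH_q$ that diagonalizes $Q=-D_x^2\Psi(x_0,0)$. The eigenvalues are
\begin{equation}\label{hess}
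2\quad(\mathbf i=0),\qquad1-(d-1)\lambda_{\mathbf i}\quad(\mathbf i\ne0).
\end{equation}
Let $2\Delta_q$ be the product of the non-zero ones. Since $\lambda_1\le1/(d-1)$ and $\sum_i\lambda_i<\infty$,
\begin{equation}\label{dets}
\frac{\Delta_1}{\sqrt{\Delta_2}}=\prod_{i,j\ge1}\big(1-(d-1)\lambda_i\lambda_j\big)^{-1/2}=\exp\sum_{k\ge1}\nu_k\delta_k^2<\infty,
\end{equation}
where $\nu_k=(d-1)^k/(2k)$ and $\delta_k=\sum_{i\ge1}\lambda_i^k$.

Now let $\beta\ne\beta_c$, $q=1$ and $\mathbf e=(0,\dots,0,1)$. Then $Q$ is invertible on zonal functions; for $\beta>\beta_c$ this follows from Lemma \ref{lem.spec}. At $(x_0,0)$, the second derivative of $\Psi(x,s\mathbf e)$ in $s$ is $\Var_\pi(t)$. The mixed derivative along the $i$th basis vector, $i\ge1$, is $\sqrt{d\lambda_i}\,\pi(tf_i)$. Therefore the value at the zonal critical point near $x_0$ is
\begin{equation}\label{field}
d\log\Lambda+ms+\tfrac12\chi s^2+O(|s|^3),\qquad
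\chi=\sum_i\pi(tf_i)^2\Big(1+\frac{d\lambda_i}{1-(d-1)\lambda_i}\Big).
\end{equation}
The sum runs over $\lambda_i<1/(d-1)$, since $t$ is orthogonal to the $\psi_\alpha$. It agrees with \eqref{def} and shows that $0<\chi<\infty$.

\smallskip\noindent\emph{Step 3: moments with a complex coupling.}
Let $\beta>\beta_c$ and
\[
\mathcal Z(w)=Z\,\EG\exp\big(w|S_n|^2/(2n)\big).
\]
If $Y_1,\dots,Y_q$ are independent standard normal vectors in $\R^N$, independent of $X$, then \eqref{wick} gives
\begin{equation}\label{HS}
\EE\prod_{j\le q}\mathcal Z(a_j^2)=c_n\,\E A\big(X/\sqrt n,(a_jY_j/\sqrt n)_j\big)^n,\qquad a\in\C^q.
\end{equation}
The integrand is invariant under the action of $O(N)^q$ on $(X,Y)$, even for complex $a$. We use this to remove the zero modes.

Let $v_j(x)\in\R^N$ be the vector of coordinates of $x$ along the functions $\tau_j^1,\dots,\tau_j^N$, normalized in $\cH_q$. The vectors $v_j(X)$ are independent standard normal vectors, independent of the rest of $X$. Let $X^\circ$ be the orthogonal projection of $X$ onto the slice
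\[
\Sigma=\{x:v_j^\alpha(x)=0\text{ for all }j\le q,\ \alpha<N\}.
\]
By polar coordinates in each $v_j$, we may replace $X$ by $X^\circ$ in \eqref{HS} if we insert the factor $\prod_jc_N\,v_j^N(X^\circ)_+^{N-1}$, where $c_N$ depends only on $N$.

Write $(x,y)=(X^\circ,Y)/\sqrt n$. At $a=0$, the only maximizers in the slice with all $v_j^N\ge0$ are $(x_0,0)$ and $(-x_0(-\,\cdot),0)$. The symmetry $(x,y)\mapsto(-x(-\,\cdot),-y)$ shows that their neighbourhoods contribute equally, as $dn$ is even. The complement contributes \eqref{loc} for small $a$. Indeed, the argument of Step 1 applies with the additional terms $\sum_j(|a_j||y_j|-|y_j|^2/2)$ in the exponent.

By \eqref{hess} and Lemma \ref{lem.spec}, $Q\ge0$, and its kernel is spanned by the $q(N-1)$ functions $x_0\psi_\alpha(\tau_j)$. These are orthogonal, with squared norm $D=d(d-1)\pi(\psi_1^2)$ for both values of $q$. They are the infinitesimal rotations of $x_0$. Hence the component of $x_0\psi_\alpha(\tau_j)$ in $\Sigma^\perp$ has just one non-zero coordinate, namely $v_j^\alpha=\varrho$, where $\varrho=v_j^N(x_0)>0$. It follows that the compression $Q_\Sigma$ of $Q$ to $\Sigma$ is positive definite, and that
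\[
\det Q_\Sigma=2\Delta_q(\varrho^2/D)^{q(N-1)}.
\]
To see the last formula, apply Jacobi's identity $\det\widetilde Q_\Sigma=\det\widetilde Q\,\det(\widetilde Q^{-1})_{\Sigma^\perp}$ to $\widetilde Q=Q+\epsilon\Pi_{\ker Q}$ and let $\epsilon\downarrow0$.

Lemma \ref{lem.lap} now applies to $(X^\circ,Y)$, with $J=\prod_jv_j^N(x)^{N-1}$. At $a=0$ it gives
\begin{equation}\label{mom}
\EE Z^q\sim\big(c_N(nD)^{(N-1)/2}\Lambda^{dn}\big)^q\Delta_q^{-1/2},\qquad q=1,2.
\end{equation}

We next identify the critical value for small complex $a$. For $q=1$, the critical point $(x_a,y_a)$ in the slice is $O(N-1)$-invariant by uniqueness. The derivatives in the directions of $\Sigma^\perp$ vanish there by reflection symmetry, so \eqref{crit} holds with $h=ay_a$. The critical value is even in $a$ and real for real $a$. Write it as $d\log\Lambda+\Gamma(a^2)$. Substituting $s=ay$ in \eqref{field}, subtracting $y^2/2$ and taking the critical value in $y$, we find
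\begin{equation}\label{Gamma}
\Gamma(w)=\tfrac12m^2w+\tfrac12m^2\chi w^2+O(|w|^3).
\end{equation}
For $q=2$, the point $(d^{-1/2}x_{a_1}\otimes x_{a_2},y_{a_1},y_{a_2})$ lies in the slice. It satisfies \eqref{crit} and the equations in $y$, because the integrals factorize. It is therefore the critical point of Lemma \ref{lem.lap}, and its value is $2d\log\Lambda+\Gamma(a_1^2)+\Gamma(a_2^2)$. Take $a_2=\overline{a_1}$, with $|a_1|$ so small that the error \eqref{loc} is absorbed. We obtain $r>0$ such that, for large $n$,
\begin{equation}\label{L2}
\EE\big|e^{-n\Gamma(w)}\mathcal Z(w)\big|^2\le C(\EE Z)^2,\qquad|w|\le2r.
\end{equation}

\smallskip\noindent\emph{Step 4: a lower bound for $Z$.}
Let $C_k$ be the number of cycles of length $k\ge1$. These variables converge jointly to independent Poisson variables with means $\nu_k$. We use the small subgraph conditioning theorem of Robinson and Wormald, in Janson's form (\cite{Jan}, \cite[Section 9.3]{JLR}). It says that $Z/\EE Z$ converges in law to an almost surely positive variable, provided that all $\delta_k>-1$, that $\EE Z^2/(\EE Z)^2\to\exp\sum_k\nu_k\delta_k^2<\infty$, and that
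\begin{equation}\label{cyc}
\frac{\EE\big[Z\prod_k(C_k)_{j_k}\big]}{\EE Z}\longrightarrow\prod_k\big(\nu_k(1+\delta_k)\big)^{j_k}
\end{equation}
for every finite sequence $(j_k)$. Here $(C)_j$ is a falling factorial. The second moment condition follows from \eqref{dets} and \eqref{mom}.

To prove \eqref{cyc}, fix $\ell$ disjoint pairs of half-edges, forming a multigraph $F$ on $v$ vertices. Put
\[
B_F(x)=\int\prod_{ij\in E(F)}K(\sigma_i,\sigma_j)\prod_{i\in V(F)}x(\sigma_i)^{d-\deg_Fi}\dx\mu^{\otimes v}.
\]
Wick's formula for the remaining half-edges gives
\[
\EE[Z\mathbf 1(F\text{ is present})]=\frac{\E\big[B_F(X)(\int X^d)^{n-v}\big]}{(dn-1)!!}.
\]
The integrand is rotation invariant and homogeneous of even degree $dn-2\ell$. Repeating Step 3 with the extra amplitude $B_F(x)/(\int x^d)^v$, we get
\[
\frac{\EE[Z\mathbf 1(F\text{ is present})]}{\EE Z}\sim n^{-\ell}\frac{B_F(x_0)}{(\int x_0^d)^v}.
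\]
The right side factorizes over components. By \eqref{crit}, a $k$-cycle contributes the factor $(dn)^{-k}\operatorname{tr}M^k=(dn)^{-k}(1+\delta_k)$, and it has asymptotically $(nd(d-1))^k/(2k)$ placements. A union of distinct cycles that are not vertex-disjoint has $\ell>v$, so its total contribution is $O(1/n)$. This proves \eqref{cyc}. Hence
\begin{equation}\label{tight}
Z/\EE Z\quad\text{and}\quad\EE Z/Z\quad\text{are tight}.
\end{equation}

\smallskip\noindent\emph{Step 5: normal approximation.}
Put
\[
\Theta(w)=e^{-n\Gamma(w)}\mathcal Z(w)/Z,\qquad R_n=\sup_{|w|\le r}|\Theta(w)|.
\]
By the mean value inequality, $R_n^2$ is at most a constant times the area integral of $|\Theta|^2$ over $|w|\le2r$. Thus \eqref{L2} and \eqref{tight} show that $R_n$ is tight. Since
\[
\left|\frac{\EG|S_n|^2}{2n}-\frac{m^2n}2\right|=|\Theta'(0)|\le\frac{R_n}r,
\]
the last assertion of the theorem follows.

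With probability tending to one, $R_n\le\frac14\log n$. On this event, the function $\Theta_1(w)=\Theta(w)e^{-w\Theta'(0)}$ satisfies $|\Theta_1|\le R_ne^{R_n}\le\sqrt n$ for $|w|\le r$. Also $\Theta_1(0)=1$ and $\Theta_1'(0)=0$, so the Schwarz lemma gives $|\Theta_1(w)-1|\le2\sqrt n|w|^2/r^2$. With $w=\zeta/(m\sqrt{\chi n})$, we have
\[
\EG e^{\zeta W_n}=e^{n(\Gamma(w)-w\Gamma'(0))}\Theta_1(w).
\]
By \eqref{Gamma} and $|S_n|\le n$, the hypotheses of Lemma \ref{lem.cr} hold with deterministic constants. This gives \eqref{BE} and \eqref{Cramer}.
\end{proof}

\section{Applications}\label{sec.appl}

We now apply the lemmas and the representation \eqref{wick} to the rest of the phase diagram.

\subsection{The total spin at and above the critical temperature}

\begin{theorem}\label{thm.high}
Let $N\ge2$ and $d\ge3$. The following laws under $\PG$ converge weakly, in probability over $G$.

\textup{(i)} If $0<\beta<\beta_c$, the law of $n^{-1/2}S_n$ converges to the centred normal law with covariance $\chi I$, where
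\[
\chi=\frac{1+\kappa_1}{N(1-(d-1)\kappa_1)}.
\]

\textup{(ii)} If $\beta=\beta_c$, the law of $n^{-3/4}S_n$ converges to the law on $\R^N$ with density proportional to $e^{-a_c|y|^4}$, where
\[
a_c=\frac{N^2(d-1)(d-2)}{4(N+2)d^3}\big(d+(N-1)(1-\vartheta)\big),\qquad
\vartheta=\frac{(d-1)(d-2)\kappa_2}{1-(d-1)\kappa_2}.
\]
\end{theorem}

Since $\kappa_2<\kappa_1^2$, we have $0<\vartheta<1$ and $a_c>0$. As $d\to\infty$, $a_c$ tends to the complete graph constant $N^2/(4N+8)$ appearing in \cite{GPZ}.

\begin{proof}
Here $u=1$, $\Lambda=1$, $x_0=\sqrt d$ and $M=K$. Let $b_n$ be the stated normalization and let $\varphi$ be the characteristic function of the stated limit. We claim that there are numbers $z_n$, independent of $q$, such that for fixed $\xi_j\in\R^N$,
\begin{equation}\label{claim}
\EE\prod_{j\le q}Z[i\xi_j/b_n]=z_n^q\Delta_q^{-1/2}\Big(\prod_{j\le q}\varphi(\xi_j)+o(1)\Big),\qquad q=1,2.
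\end{equation}
By \eqref{loc}, only neighbourhoods of $\pm x_0$ matter, and they contribute equally.

If $\beta<\beta_c$, then $Q$ is positive definite. The calculation of \eqref{field}, applied to the orthogonal eigenfunctions $\tau_j^\alpha$, gives the critical value $\frac12\chi\sum_jh_j\cdot h_j+O(|h|^3)$. Lemma \ref{lem.lap}, with parameter $h$, yields \eqref{claim} with $z_n=1$.

If $\beta=\beta_c$, the kernel of $Q$ consists of the functions $l=\sum_j\theta_j\cdot\tau_j$. Write $X/\sqrt n=\sqrt d(1+l+g)$, with $g$ orthogonal to this kernel. Condition on $\theta$ and apply Lemma \ref{lem.lap} with parameter $(\theta,h)$. Let $P(\theta,h)$ be the critical value of $\Psi$ in $g$; it includes the exponent of the Gaussian density of $\theta$.

At $h=0$ the critical point satisfies $g=O(|\theta|^2)$. Let $g_\kappa$ be its component in the $\kappa$-eigenspace of $K^{\otimes q}$, and put $s=\int l^2$. Up to $O(|\theta|^5)$, Taylor's formula gives
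\[
\begin{split}
\Psi={}&\binom d4\int l^4-\frac12\binom d2^2s^2-dg_1^2-d(d-1)sg_1\\
&+\sum_{\kappa\ne1}\left(3\binom d3\int l^2g_\kappa-\frac d2(\kappa^{-1}-d+1)\int g_\kappa^2\right).
\end{split}
\]
Maximizing over $g$, we obtain, to the same accuracy,
\[
P(\theta,0)=\binom d4\int l^4-\frac{d(d-1)^2(d-2)}8\left(s^2-(d-2)\sum_{\kappa\ne1}\frac{\|(l^2)_\kappa\|_2^2}{\kappa^{-1}-d+1}\right).
\]
Put $s_j=|\theta_j|^2/N$, with $s_2=0$ when $q=1$. Then $s=s_1+s_2$ and
\[
\int l^4=\frac{3N}{N+2}\sum_js_j^2+6s_1s_2,\quad
\|(l^2)_{\kappa_2}\|_2^2=\frac{2(N-1)}{N+2}\sum_js_j^2,\quad
\|(l^2)_{\kappa_1^2}\|_2^2=4s_1s_2.
\]
There are no other non-constant components. The terms in $s_1s_2$ cancel, because $\kappa_1^{-2}-d+1=(d-1)(d-2)$. Also $\nabla_{h_j}P(\theta,0)=d\theta_j/N+O(|\theta|^2)$. With $y_j=d\theta_j/N$, this gives
\[
P(\theta,h)=\sum_j\big(-a_c|y_j|^4+h_j\cdot y_j\big)+O(|\theta|^5+|\theta|^2|h|+|h|^2).
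\]
Integrate over a small ball of $\theta$ and rescale $\theta$ by $n^{-1/4}$. Dominated convergence gives \eqref{claim} with $z_n=cn^{N/4}$. The constant $c$ does not depend on $q$, since the $\theta_j$ are independent and their law does not depend on $q$.

In both cases, \eqref{claim} and \eqref{dets} give the second moment condition of Step 4. The extra amplitude used there again multiplies the asymptotics by its value at $x_0$. Thus \eqref{cyc} and \eqref{tight} hold. Expanding the square and using \eqref{claim} with $q=2$, we find
\[
\EE\big|Z[i\xi/b_n]-\varphi(\xi)Z\big|^2=o\big((\EE Z)^2\big).
\]
By \eqref{tight}, $\EG e^{i\xi\cdot S_n/b_n}\to\varphi(\xi)$ in probability for every $\xi$, which proves the theorem.
\end{proof}

\subsection{The free energy}

The next result confirms the Bethe formula and gives its logarithmic correction.

\begin{theorem}
Let $N\ge2$, $d\ge3$ and $\beta>0$, let $u$ be as in Lemma \ref{lem.max}\textup{(ii)}, and put
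\[
\mathcal F=\frac d2\log\int u^{d-1}\dx\mu-\frac{d-2}2\log\int u^d\dx\mu.
\]
Then $\mathcal F=0$ for $\beta\le\beta_c$ and $\mathcal F>0$ for $\beta>\beta_c$. The sequence $\log Z_G-n\mathcal F-b\log n$ is tight, where $b=0$, $N/4$ or $(N-1)/2$ according as $\beta<\beta_c$, $\beta=\beta_c$ or $\beta>\beta_c$.
\end{theorem}

\begin{proof}
The equation $Tu=u$ gives $\|u\|_\cH^2=\int u^d/\int u^{d-1}$, so $\mathcal F=d\log\Lambda$. Now combine Lemma \ref{lem.max} and \eqref{tight} with the case $q=1$ of \eqref{mom} or \eqref{claim}.
\end{proof}

\appendix
\section{}\label{sec.app}

This appendix contains the proofs of Lemmas \ref{lem.spec}--\ref{lem.cr}. For $v\ne0$, let $r_v$ be the reflection in $v^\perp$ and let $H_v=\{\sigma:\sigma\cdot v>0\}$. On functions that are odd under $r_v$, the operator $K$ acts through the kernel
\begin{equation}\label{odd}
K(\sigma,\tau)-K(\sigma,r_v\tau)>0,\qquad\sigma,\tau\in H_v.
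\end{equation}
Let $\omega$ be uniform on the unit sphere of $\R^{N-1}$ and put $\Omega(z)=\E e^{z\omega^1}$. This is an even entire function with non-negative Taylor coefficients. On zonal functions, $K$ acts through a positive multiple of the kernel
\begin{equation}\label{zonal}
k(t,y)=e^{\beta ty}\,\Omega\big(\beta\sqrt{1-t^2}\sqrt{1-y^2}\big),
\end{equation}
taken with respect to the law of $t$ under $\mu$.

\begin{proof}[Proof of Lemma \ref{lem.spec}]
The operator $M$ is unitarily equivalent to a positive multiple of $u^{d/2-1}Ku^{d/2-1}$ on $L^2(\mu)$. This gives the first assertion, and $1$ is simple because the kernel is positive. By \eqref{zonal}, $u$ and all zonal eigenfunctions are analytic in $t$. In particular, $u$ is strictly increasing.

\smallskip\noindent\emph{Step 1: reduction to zonal functions.}
Put $\lambda_*=1/(d-1)$. Let $L=\sigma^1\partial_N-\sigma^N\partial_1$, so that $\psi:=\psi_1=Lu/u$. Since $L$ commutes with $K$, differentiating $Tu=u$ gives $M\psi=\lambda_*\psi$.

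For $v\perp\mathbf e$, the function $\psi_v=(v\cdot\sigma)u'/u$ is thus an eigenfunction that is odd under $r_v$ and non-negative on $H_v$. By \eqref{odd} and the Perron--Frobenius theorem, $\lambda_*$ is the largest eigenvalue on $r_v$-odd functions, and it is simple there. Suppose that an eigenfunction $f$ has eigenvalue at least $\lambda_*$ and is orthogonal to all $\psi_v$. Then $f-f\circ r_v=0$ for all $v\perp\mathbf e$, so $f$ is zonal.

Let $\lambda\in(0,1)$ be the largest eigenvalue on zonal functions of $\pi$-mean zero. It remains to prove that $\lambda<\lambda_*$. Polynomials are dense, so some monomial $t^j$, $j\ge1$, has a non-zero projection $g$ on the corresponding eigenspace. As $M$ is bounded from $L^2(\pi)$ to $C(\Sp)$, we have the uniform limits
\begin{equation}\label{lim}
\lambda^{-k}M^k\big(t^j-\pi(t^j)\big)\to g,\qquad\lambda_*^{-k}M^k\sigma^1\to c\psi,\quad c>0.
\end{equation}

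\smallskip\noindent\emph{Step 2: a rotation identity.}
The measure $\pi(\mathrm d\sigma)M(\sigma,\mathrm d\tau)$ has density proportional to $u(\sigma)^{d-1}K(\sigma,\tau)u(\tau)^{d-1}$. Integrate $(L_\sigma+L_\tau)(g(\sigma)\psi(\tau))$ by parts against it, and integrate $L(g\psi)$ by parts against $\pi$. This gives
\begin{align*}
\lambda_*\pi(\psi Lg)+\lambda\pi(gL\psi)&=-(d-1)(\lambda_*+\lambda)\pi(g\psi^2),\\
\pi(\psi Lg)+\pi(gL\psi)&=-d\,\pi(g\psi^2).
\end{align*}
Eliminating $\pi(gL\psi)$, we obtain
\begin{equation}\label{ward}
(\lambda_*-\lambda)\,\pi(\psi Lg)=-(1-\lambda)\,\pi(g\psi^2).
\end{equation}
It therefore suffices to show that $\pi(\psi Lg)\ge0$ and $\pi(g\psi^2)<0$.

\smallskip\noindent\emph{Step 3: proof that $\pi(\psi Lg)\ge0$.}
On $[-1,1]^2$ use the coordinates $p_\pm=t_1\pm t_2$. Every continuous function is a sum of four parts, each even or odd in $p_+$ and in $p_-$. Let $\cP$ be the closed convex cone of functions all of whose parts are non-negative on $\{p_+,p_-\ge0\}=\{t_1\ge|t_2|\}$. This cone is closed under products, and its elements have non-negative $\mu\otimes\mu$-integral.

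We claim that $k(t_1,y_1)k(t_2,y_2)$ is a uniformly convergent sum of terms $f(t_1,t_2)f(y_1,y_2)$ with $f\in\cP$. For the exponential factors this follows from
\[
2(t_1y_1+t_2y_2)=(t_1+t_2)(y_1+y_2)+(t_1-t_2)(y_1-y_2).
\]
The product of the two factors $\Omega$ has the form $\sum_{a,b}c_ac_b\,f_{ab}\otimes f_{ab}$, where $c_a\ge0$ and $f_{ab}=(1-t_1^2)^a(1-t_2^2)^b$. For $a\le b$ we have $f_{ab}\pm f_{ba}\in\cP$, and
\[
2(f_{ab}^{\otimes2}+f_{ba}^{\otimes2})=(f_{ab}+f_{ba})^{\otimes2}+(f_{ab}-f_{ba})^{\otimes2}.
\]
This proves the claim. Consequently $K\otimes K$ preserves $\cP$.

For zonal $f$, put $[f]=u(t_1)u(t_2)(f(t_1)-f(t_2))$. Monotonicity of $u$ gives $u\otimes u\in\cP$. Hence $[t^j]\in\cP$, since $t_1^j-t_2^j$ is a polynomial in $p_\pm$ with non-negative coefficients. Moreover, $[Mf]$ is a positive multiple of $(K\otimes K)\big((u\otimes u)^{d-2}[f]\big)$. By \eqref{lim}, $[g]\in\cP$. Explicitly,
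\begin{equation}\label{cone}
u(t_1)u(t_2)\big(g(t_1)-g(t_2)\big)\ge u(-t_1)u(-t_2)\,|g(-t_1)-g(-t_2)|,\qquad t_1\ge|t_2|.
\end{equation}
Letting $t_2\uparrow t_1=s$, we get $(u^2g')(s)\ge|(u^2g')(-s)|$ for $0<s<1$.

Next consider the functions $x$ that are odd in $\sigma^1$ and satisfy $x\ge x\circ r_{\mathbf e}\ge0$ on $\{\sigma^1,\sigma^N\ge0\}$. Multiplication by $u$ preserves this class. So does $K$: use \eqref{odd}, and note that on functions odd in both $\sigma^1$ and $\sigma^N$ its kernel is $\sinh(\beta\sigma^1\tau^1)\sinh(\beta\sigma^N\tau^N)$ times a positive function. By induction, $uM^k\sigma^1$ belongs to the class. By \eqref{lim}, so does $u\psi=\sigma^1u'$. Thus $u'(s)\ge u'(-s)\ge0$.

Now $\pi(\psi Lg)$ is a positive multiple of
\[
\int(u^2g')\,(u'u^{d-3})\,(\sigma^1)^2\dx\mu.
\]
Pairing $t=s$ with $t=-s$ and using $d\ge3$, we see that this is non-negative.

\smallskip\noindent\emph{Step 4: proof that $\pi(g\psi^2)<0$.}
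Take a tree consisting of three paths of length $k$ joined at a vertex $o$, with leaves $a,b,b'$. Sample $\sigma_o$ from $\pi$ and run the chain $M$ independently along each path. The joint density is proportional to
\[
\prod_{xy\text{ edge}}K(\sigma_x,\sigma_y)\prod_xu(t_x)^{d-\deg x},
\]
and all exponents are non-negative.

Write $\sigma_x=(r_x\omega_x,\epsilon_xs_x)$, where $s_x=|t_x|$, $r_x=(1-s_x^2)^{1/2}$ and $\epsilon_x=\pm1$. Given $s=(s_x)$, the families $\epsilon$ and $\omega$ are independent. The first is an Ising model with couplings $\beta s_xs_y$ and fields $\frac12(d-\deg x)\log(u(s_x)/u(-s_x))$. These are non-negative and non-decreasing in $s$. The second is a zero-field $(N-1)$-vector model with couplings $\beta r_xr_y$. Because the graph is a tree, its partition function is $\prod_{xy}\Omega(\beta r_xr_y)$.

The density of $s$ with respect to a product measure is the product of these two partition functions. The Ising factor is log-supermodular in $s$: the mixed second derivatives of its logarithm are non-negative by the two Griffiths inequalities. Each $\Omega(\beta r_xr_y)$ is log-supermodular too, since $z\mapsto\log\Omega(e^z)$ is convex and each $r_x$ decreases with $s_x$. Hence the FKG inequality holds for $s$, also conditionally on $s_o$, and the conditional law of $s$ increases stochastically with $s_o$ (see \cite{KR}).

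By the Griffiths inequalities, $U(s)=\E(t_a^j\mid s)$ is non-decreasing. On the other hand,
\[
V(s)=\E(\sigma_b^1\sigma_{b'}^1\mid s)=\frac{r_br_{b'}}{N-1}\prod_{xy\text{ on the path }bb'}\frac{\Omega'}{\Omega}(\beta r_xr_y)
\]
is non-increasing, because $\Omega'/\Omega$ is non-negative and increasing on $[0,\infty)$. Conditional independence and the conditional FKG inequality give
\[
\Cov(t_a^j,\sigma_b^1\sigma_{b'}^1)=\Cov(U,V)\le\Cov\big(\E(U\mid s_o),\E(V\mid s_o)\big).
\]
Divide by $\lambda^k\lambda_*^{2k}$ and use \eqref{lim}. Writing a bar for the conditional expectation given $|t|$ under $\pi$, we conclude that
\begin{equation}\label{fkg}
\pi(g\psi^2)\le\Cov_\pi\big(\overline g,\overline{\psi^2}\big),
\end{equation}
where $\overline g$ is non-decreasing and $\overline{\psi^2}$ is non-increasing. Both functions are continuous on $[0,1]$.

The function $\overline{\psi^2}$ vanishes at $1$ and is not identically zero, so it is not constant. If $\overline g$ were constant, it would vanish, and $u^dg$ would be odd. Then $g(0)=0$, and \eqref{cone} with $(t_1,t_2)=(s,0)$ would give
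\[
g(s)\ge\big(u(s)/u(-s)\big)^{d-1}|g(s)|,\qquad0<s\le1.
\]
As $u$ is strictly increasing, this would force $g=0$, a contradiction. Thus neither function is constant. The law of $|t|$ has full support, so the covariance in \eqref{fkg} is strictly negative. By \eqref{ward}, $\lambda<\lambda_*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.max}]
(i) A zonal function $f$ is non-decreasing exactly when $f\ge f\circ r_v$ on $H_v$ for all $v$ with $v^N\ge0$. By \eqref{odd}, $T$ therefore maps $\cC$ into itself. It is continuous in the supremum norm, and its image lies in a compact subset of $\cC$.

Put $\mathcal R(u)=\|K(u^{d-1})\|_\cH/\|u\|_d^{d-1}$. The H\"older and Cauchy--Schwarz inequalities give
\[
\mathcal R(u)\le\|Tu\|_d/\|Tu\|_\cH\le\mathcal R(Tu),
\]
and the first inequality is strict unless $Tu=u$. Since $\mathcal R$ is continuous, every limit point of an orbit of $T$ is a fixed point.

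At a fixed point $u$, the derivative of $T$ sends $uf$ to $(d-1)u(Mf-\text{const})$. It is thus conjugate to $(d-1)M$ acting on zonal functions modulo constants. If $u$ is non-constant, its spectral radius is less than one by Lemma \ref{lem.spec}. Then $T$ is a strict contraction near $u$ in an equivalent norm, and the basin of attraction of $u$ is open in $\cC$.

If $\beta<\beta_c$, the same is true of the fixed point $1$. The basins then partition the convex set $\cC$ into open sets, so every orbit converges to $1$.

Suppose that there were a non-constant fixed point at $\beta=\beta_c$. A small closed ball around it in $\cC$ would exclude $1$ and be mapped into a strictly smaller ball. It would remain invariant for slightly smaller $\beta$, contradicting the previous case.

Let $\beta>\beta_c$. The functional $\ell(u)=\int tu\dx\mu$ is positive on $\cC\setminus\{1\}$, so this set is convex. Pairing $t$ with $-t$ gives
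\[
\ell(Tu)=\frac{\kappa_1\ell(u^{d-1})}{\int u^{d-1}}\ge(d-1)\kappa_1\frac{(\min u)^{d-2}}{\int u^{d-1}}\,\ell(u).
\]
Thus $\cC\setminus\{1\}$ is invariant, and none of its orbits converges to $1$. Each of them has a non-constant fixed point as a limit point, and hence converges to it. By connectedness there is exactly one such fixed point.

(ii) Let $\Lambda'$ be the maximum of $\|x\|_d/\|x\|_\cH$ on $\cH_1\setminus\{0\}$; it is attained by compactness. By duality, $\int fKf\le\Lambda'^2\|f\|_{d/(d-1)}^2$. If $x$ is a maximizer and $f=|x|^{d-2}x$, then
\[
\Lambda'\|f\|_{d/(d-1)}\|x\|_\cH=\|x\|_d^d=\langle Kf,x\rangle\le\|Kf\|_\cH\|x\|_\cH.
\]
Hence $f$ attains equality in the dual bound, and $x$ is a positive multiple of $Kf$. Since $K>0$, the function $f$ has one sign, and we may assume that $x>0$.

We now use two-point rearrangement, as in \cite{BT}. Let $f_v$ be the $r_v$-odd part of $f$, and replace it by the odd function equal to $|f_v|$ on $H_v$. This preserves $\|f\|_{d/(d-1)}$. By \eqref{odd}, it strictly increases $\int fKf$ unless $f_v$ has one sign on $H_v$. So $f_v$ has one sign there. With $b=\int\sigma f\dx\mu$, it follows that $f_v\ge0$ on $H_v$ whenever $b\cdot v\ge0$. Taking $v=\sigma-\tau$ shows that $f(\sigma)\ge f(\tau)$ whenever $b\cdot\sigma\ge b\cdot\tau$.

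After rotation and scaling, $x$ is therefore a fixed point of $T$ in $\cC$. For $\beta>\beta_c$ it is not constant, and $\Lambda'>1$, because
\[
\frac{\|1+\epsilon t\|_d^2}{\|1+\epsilon t\|_\cH^2}=1+\frac{\epsilon^2}N(d-1-\kappa_1^{-1})+O(\epsilon^3).
\]
Together with (i), this proves the case $q=1$, with $\Lambda'=\Lambda$.

For $q=2$, take a Schmidt decomposition $x=\sum_ia_ix_i\otimes x_i'$, with $a_i>0$ and orthonormal families $(x_i)$ and $(x_i')$ in $\cH_1$. The case $q=1$ in the second variable and Minkowski's inequality give
\[
\|x\|_d^2\le\Lambda^2\Big\|\sum_ia_i^2x_i^2\Big\|_{d/2}\le\Lambda^2\sum_ia_i^2\|x_i\|_d^2\le\Lambda^4\|x\|_\cH^2.
\]
Equality forces every $x_i$ to be a maximizer. Two maximizers are never orthogonal, since $\langle Kf,x\rangle=\int fx$ and both factors have a strict sign. The decomposition therefore has one term, and $x_1'$ must also be a maximizer.
\end{proof}

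\begin{proof}[Proof of Lemma \ref{lem.lap}]
We use standard facts on Gaussian measures from \cite{Bog}. The form $b(v)=\frac12D_x^2F(x_0,0)[v,v]$ is continuous on $B$, hence of trace class on $H$. As $Q$ is positive definite, $\E e^{b(X)}=(\det Q)^{-1/2}$, and $\E e^{pb(X)}<\infty$ for some $p>1$. H\"older's inequality and Fernique's theorem give $\eta>0$ with
\begin{equation}\label{dom}
\E\exp\big(b(X)+2\eta\|X\|^2\big)<\infty.
\end{equation}
Take $\delta$ so small that, for $\|x-x_0\|\le3\delta$ and $|a|\le\delta$, the functions $F,J$ and their first derivatives are bounded and $\|D_x^2F(x,a)-D_x^2F(x_0,0)\|\le2\eta$.

The implicit function theorem gives $x_a$, holomorphic in $a$. The critical point equation shows that $\langle x_a,\cdot\rangle=D_xF(x_a,a)$ is a continuous functional on $B$, within $O(|a|)$ of $\langle x_0,\cdot\rangle$. Put $V=X/\sqrt n$, $\xi=x_a-x_0$ and $z_s=x_0+s\xi$ for $0\le s\le1$. Define
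\begin{gather*}
G_s(v)=J(z_s+v,a)\exp\Big(n\big(F(z_s+v,a)-\langle z_s,v\rangle-\tfrac12\langle z_s,z_s\rangle-P(a)\big)\Big),\\
\mathcal I(s)=\E[\phi(x_0+V)G_s(V)].
\end{gather*}
By the Cameron--Martin formula, the required expectation is $e^{nP(a)}\mathcal I(0)$.

We have $\partial_sG_s=\partial_\xi G_s-n\langle\xi,v\rangle G_s$, where $\partial_\xi=\partial_{\Re\xi}+i\partial_{\Im\xi}$. Gaussian integration by parts along these two directions gives
\[
\mathcal I'(s)=-\E[(\partial_\xi\phi)(x_0+V)G_s(V)].
\]
The derivative of the Lipschitz function $\phi$ is bounded and supported on $\delta\le\|V\|\le2\delta$. On this set, comparison with $a=0$ gives
\[
|G_s(V)|\le Ce^{b(X)+\eta\|X\|^2+Cn|a|}\le Ce^{b(X)+2\eta\|X\|^2}e^{-n(\eta\delta^2-C|a|)}.
\]
By \eqref{dom}, $\mathcal I(0)-\mathcal I(1)\to0$ uniformly for small $a$.

At $s=1$, the constant and linear terms in the exponent vanish. Thus $|G_1(V)|\le Ce^{b(X)+\eta\|X\|^2}$ on the support of the cutoff. For fixed $X$, Taylor's formula gives convergence of $G_1(V)$ uniformly in $a$. By dominated convergence, uniformly for small $a$,
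\[
\mathcal I(1)\longrightarrow\gamma(a):=J(x_a,a)\,\E\exp\big(\tfrac12D_x^2F(x_a,a)[X,X]\big).
\]
The same domination shows that $\gamma$ is continuous.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.cr}]
Let $0\le z\le n^{1/6}$, and tilt the law of $W_n$ by $e^{zW_n}$. Under the tilted law, $W_n-z$ has characteristic function
\[
\varphi_z(s)=e^{-s^2/2+\eta(z+is)-\eta(z)}\,\frac{1+\rho(z+is)}{1+\rho(z)}.
\]
For $n$ large and $|s|\le c\sqrt n$, we have $|\rho(z)|\le1/2$, and Cauchy's estimates give
\[
|\eta(z+is)-\eta(z)|+|\rho(z+is)-\rho(z)|\le\frac{C|s|(1+z^2+s^2)}{\sqrt n}\le1+\frac{s^2}8.
\]
Hence $|\varphi_z(s)-e^{-s^2/2}|\le Cn^{-1/2}|s|(1+z^2+s^2)e^{-s^2/4}$. By Esseen's smoothing inequality, the tilted law of $W_n-z$ is within $C(1+z^2)/\sqrt n$ of the standard normal law in Kolmogorov distance.

The function $x\mapsto e^{-zx}\mathbf 1(x>0)$ has total variation at most $2$. Undoing the tilt therefore yields
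\[
\mathbb P(W_n>z)=e^{\eta(z)}(1+\rho(z))\left(1-\Phi(z)+O\Big(\frac{(1+z^2)e^{-z^2/2}}{\sqrt n}\Big)\right).
\]
Since $e^{-z^2/2}\le C(1+z)(1-\Phi(z))$, this proves \eqref{Cramer} for $W_n$, and \eqref{BE} in the same range of $z$.

For $n^{1/6}<z\le C_0\sqrt n$, the exponential Markov inequality with parameter $c_1z$, for a small constant $c_1$, gives $\mathbb P(W_n>z)\le Ce^{-2cz^2}$. For larger $z$ the probability is zero. Thus, for $z>n^{1/6}$, both this probability and $1-\Phi(z)$ are at most $Cn^{-1/2}e^{-cz^2}$. The same argument applies to $-W_n$.
\end{proof}

\end{document}
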